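\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}
\title[Weak phase retrieval in $\ell^2$]{Weak phase retrieval can be infinitely far from phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42C15, 46C05, 55M20.}
\keywords{Real Hilbert frames, Phase retrieval, Weak phase retrieval, Borsuk--Ulam theorem.}

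\begin{abstract}
The classification of Casazza and Akrami implies that a frame doing weak phase retrieval in $\RR^n$ is at most one vector short of doing phase retrieval. We show that in real $\ell^2$ there is no such bound. (1) There is a union of two orthonormal bases which does weak phase retrieval, and which no finite number of further continuous real measurements, linear or not, completes to phase retrieval. Every finite deficiency occurs as well. (2) We classify the ambiguity spaces of weak phase retrievable frames for $\ell^2$ up to equivariant homeomorphism. They are exactly the ambiguity spaces of arbitrary frames, and we describe them as graphs of semicontinuous functions. In the positive direction, every weak phase retrievable frame for $\ell^2$ determines an open dense set of signals up to sign, and it is completed by one vector together with a set of canonical basis vectors of lower density zero.
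\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. Balan, Casazza and Edidin \cite{BCE} asked when the magnitudes of the frame coefficients determine every signal up to a global sign. This property is phase retrieval. Its infinite dimensional theory is developed in \cite{CCD} and \cite{BCCHT}, among other places.

Weak phase retrieval was introduced in \cite{BCNT} and studied in \cite{BCGJT,ACRHD}. It asks only that two signals with the same magnitudes have the same signs, up to a global sign, on the coordinates where both are nonzero. The hope was that signs would be much cheaper to recover than signals. In $\RR^n$ they are not. At least $2n-2$ vectors are needed, and a weak phase retrievable frame of that size does phase retrieval once a suitable vector is added \cite[Theorem 3.7, Corollary 3.9]{BCGJT}. Casazza and Akrami \cite{CA} set out to describe the difference between the two notions, and classified the pairs of signals which a weak phase retrievable frame can confuse. Their result implies that for any such frame in $\RR^n$ the undetermined signals lie in finitely many planes, and one more vector gives phase retrieval (Corollary \ref{C:finite}).

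The classification remains true in real $\ell^2$, but we show that these consequences fail completely.
\begin{enumerate}
\item There is a union of two orthonormal bases which does weak phase retrieval, and which cannot be completed to phase retrieval by finitely many continuous real measurements of any kind. Given $\omega(n)\to\infty$, it can be chosen so that this stays true even if we are also told all the coordinates outside a set $J$, provided $|J\cap\{1,\dots,n\}|\ge\omega(n)$ for all large $n$ (Theorem \ref{T:infinite}). Each finite deficiency also occurs (Theorem \ref{T:exact}).
\item The failure of phase retrieval for a frame $X$ is recorded by a space $\Omega(X)$ with an action of the dihedral group of order eight. We determine which such spaces arise from weak phase retrievable frames, up to equivariant homeomorphism. They are the same as for arbitrary frames, and two orthonormal bases always suffice (Theorem \ref{T:class}).
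\item Every compact invariant set of pairs allowed by the Casazza--Akrami classification is, after an arbitrarily small perturbation, the ambiguity space of a weak phase retrievable frame (Theorem \ref{T:approx}).
\end{enumerate}
Two bases are optimal, since one never does weak phase retrieval in $\ell^2$. Theorems \ref{T:gaps} and \ref{T:dense} show what survives of the finite dimensional picture.

We know of no earlier results on weak phase retrieval in infinite dimensions. Some of our tools have well known models. Lemma \ref{L:point} imitates the fact that a distribution of order zero supported at a point is a multiple of a Dirac mass; compare the study of point derivations in \cite{Sh}. The Borsuk--Ulam theorem gives lower bounds for continuous encodings in \cite{DHM}, and topological obstructions to phase retrieval appear in \cite{HMW}. Describing a subset of Hilbert space as the graph of a semicontinuous function is standard in the theory of Erd\H{o}s spaces \cite{DvM}.

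Section 2 contains the definitions, and Section 3 recalls the classification in the form we need. In Section 4 we construct frames with prescribed ambiguities. Section 5 treats the completion of weak phase retrieval to phase retrieval, and Section 6 classifies the ambiguity spaces.

\section{Preliminaries}

All vector spaces are real, and $\mathbb H$ denotes $\RR^n$ or $\ell^2$. We write $\{e_j\}$ for the canonical basis, $x(j)=\ip{x}{e_j}$, and $|x|$ for the vector with coordinates $|x(j)|$. We put $[n]=\{1,\dots,n\}$, identify $\RR^n$ with $\spn\{e_j\}_{j\in[n]}\subset\ell^2$, and let $P_n$ be the orthogonal projection onto it.

\begin{definition}
A countable family $X=\{x_i\}$ in $\mathbb H$ is a \textbf{frame} if for some $0<A\le B<\infty$,
\[A\|x\|^2\le\sum_i|\ip{x}{x_i}|^2\le B\|x\|^2\quad\text{for all }x\in\mathbb H.\]
It does \textbf{phase retrieval} if $x=\pm y$ whenever
\begin{equation}\label{E:same}
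|\ip{x}{x_i}|=|\ip{y}{x_i}|\quad\text{for all }i.
\end{equation}
\end{definition}

\begin{definition}
The \textbf{ambiguity space} of a frame $X$ is
\[\Omega(X)=\{(u,v):\ \|u\|=\|v\|=1,\ \ip{u}{x_i}\ip{v}{x_i}=0\text{ for all }i\},\]
with the norm topology.
\end{definition}

Since $\ip{x}{x_i}^2-\ip{y}{x_i}^2=\ip{x+y}{x_i}\ip{x-y}{x_i}$, the solutions of \eqref{E:same} with $x\ne\pm y$ are exactly
\begin{equation}\label{E:pairs}
x=\lambda u+\mu v,\qquad y=\lambda u-\mu v,\qquad (u,v)\in\Omega(X),\quad \lambda,\mu>0.
\end{equation}
So $X$ does phase retrieval if and only if $\Omega(X)=\emptyset$. This is a restatement of the complement property of \cite{BCE}.

Let $G$ be the dihedral group of order eight generated by
\[\alpha(u,v)=(-u,v),\qquad \beta(u,v)=(u,-v),\qquad \pi(u,v)=(v,u).\]
It acts freely on $\Omega(X)$, because $u\neq\pm v$ there. We have $\pi\alpha=\beta\pi$, and $G_0=\{1,\alpha,\beta,\alpha\beta\}$ is a normal subgroup. Let $\chi$ be the character of $G_0$ with $\chi(\alpha)=-1$ and $\chi(\beta)=1$.

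\begin{definition}
A \textbf{parameter space} is a nonempty locally compact separable metrizable space $Z$ on which $G$ acts freely by homeomorphisms. A subset of $Z$ is \textbf{small} if its eight translates are pairwise disjoint. The \textbf{graph} of a $G$-invariant function $\rho:Z\to[0,\infty]$ is
\[\Gamma(\rho)=\{(t,\rho(t)):\rho(t)<\infty\}\subset Z\times\RR,\]
with $G$ acting on the first coordinate.
\end{definition}

Each point of $Z$ has a small open neighborhood, and two points in different orbits have a common one. We write $C_c(Z)$ for the continuous functions of compact support.

We will use the following standard results; see \cite{Ma} and \cite{Ke}.

\begin{theorem}[Borsuk--Ulam]
If $F:S^d\to\RR^r$ is continuous and $r\le d$, then $F(s)=F(-s)$ for some $s$.
\end{theorem}

\begin{theorem}\label{T:standard}
The orthogonal group of a separable Hilbert space is a Polish space in the strong operator topology. Every lower semicontinuous function from a metrizable space to $[0,\infty]$ is the pointwise sum of a sequence of nonnegative real continuous functions.
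\end{theorem}

\section{Weak phase retrieval}

\begin{definition}
Two vectors $x,y\in\mathbb H$ \textbf{weakly have the same phase} if there is $\theta=\pm1$ with $\theta x(j)y(j)\ge0$ for all $j$. A frame does \textbf{weak phase retrieval} if \eqref{E:same} implies that $x,y$ weakly have the same phase.
\end{definition}

The next proposition is the classification of \cite[Section 6]{CA}, which builds on \cite[Theorem 13]{ACRHD}, written in terms of $\Omega(X)$. We include the proof since we need it in $\ell^2$.

\begin{proposition}\label{P:CA}
A frame $X$ does weak phase retrieval if and only if $\Omega(X)$ is contained in
\[\mathcal D=\{(u,v):\ \|u\|=1,\ |u|=|v|,\ u\ne\pm v\}.\]
\end{proposition}

\begin{proof}
For the pair \eqref{E:pairs} we have $x(j)y(j)=\lambda^2u(j)^2-\mu^2v(j)^2$. If $|u|=|v|$, no two of these numbers have opposite signs. Conversely, assume weak phase retrieval and take $\lambda=\mu=1$. The numbers then sum to zero and no two have opposite signs, so they all vanish.
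\end{proof}

Note that $|u|=|v|$ says that $u+v$ and $u-v$ are disjointly supported.

\begin{corollary}\label{C:finite}
If a frame $X$ does weak phase retrieval in $\mathbb H\supset\RR^n$, then $\Omega(X)\cap(\RR^n\times\RR^n)$ is finite. If $\mathbb H=\RR^n$, then $X\cup\{f\}$ does phase retrieval for some vector $f$.
\end{corollary}

\begin{proof}
Bilinear forms on $\RR^n$ make up a finite dimensional space, so the intersection is defined by the conditions coming from finitely many vectors $x_1,\dots,x_m$. It is therefore the union, over $I\subset[m]$, of the sets $S_I\times S_{[m]\setminus I}$, where $S_I$ is the set of unit vectors in $\RR^n$ orthogonal to $\{x_i\}_{i\in I}$. If such a product is nonempty, all vectors in its two factors have the same modulus, so it is finite. For the last statement take $f$ with $\ip{u}{f}\ip{v}{f}\ne0$ for each of these finitely many pairs.
\end{proof}

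\begin{remark}\label{R:hyper}
The set of vectors with a given modulus is totally disconnected. So if a weak phase retrievable frame is split into two parts, neither of which has dense span, then both closed spans are hyperplanes. In particular, a single orthonormal basis never does weak phase retrieval in $\ell^2$.
\end{remark}

\section{Frames with Prescribed Ambiguities}

An orthonormal basis has a very large ambiguity space. We first show that a second basis can remove exactly the pairs which do not lie in a given subspace.

\begin{lemma}\label{L:two}
Let $\cB$ be an orthonormal basis for $\ell^2$, let $N_0$ be a subspace of the linear span of $\cB$, and let $N=\overline{N_0}$. Suppose we are given a nonempty countable collection of infinite subsets of $\cB$, called classes, such that:
\begin{enumerate}
\item[(a)] if $h,h'$ are in the same class, then $h-ch'\in N_0$ for some $c\ne0$;
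\item[(b)] no nonzero vector of $N^\perp$ is orthogonal to all the classes.
\end{enumerate}
Then there is an orthogonal operator $R$ on $\ell^2$ with
\[\Omega(\cB\cup R\cB)=\Omega(\cB)\cap(N^\perp\times N^\perp).\]
\end{lemma}

\begin{proof}
We regard an orthogonal operator on a closed subspace as acting by the identity on the orthogonal complement. We will choose $R\in O(N)$. Then
\begin{equation}\label{E:fix}
\ip{w}{Rh}=\ip{w}{h}\quad\text{for }w\in N^\perp,\ h\in\cB,
\end{equation}
which gives the inclusion $\supset$.

By (a), $N$ is infinite dimensional. Fix an orthonormal basis $\{z_k\}$ of $N$ inside $N_0$. The union of the groups $SO(M)$, over finite dimensional $M\subset N_0$, is dense in $O(N)$. Indeed, $Rz_1,\dots,Rz_k$ can be approximated by an orthonormal system in $N_0$, and $z_1,\dots,z_k$ is carried to that system by a rotation of a large enough $M$. We will exclude two countable families of closed nowhere dense subsets of $O(N)$.

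\medskip\noindent\textbf{Step 1.} Fix $k,l$ and a rational $\epsilon>0$. Let $\mathcal F$ be the set of $R\in O(N)$ for which there are $u,v$ in the closed unit ball with
\[|\ip{u}{z_k}|\ge\epsilon,\qquad|\ip{v}{z_l}|\ge\epsilon,\qquad \ip{u}{x}\ip{v}{x}=0\ \text{ for all }x\in\cB\cup R\cB.\]
It is closed, by weak compactness of the ball. We show that it is nowhere dense.

A nonempty open subset of $O(N)$ meets some $SO(M)$ as above, with $z_k,z_l\in M$. Choose a finite $\cB'\subset\cB$ whose span $W$ contains $M$. Put $W'=W\cap N_0$ and $m=\dim W'$. After adding to $\cB'$ many vectors from one class, we have by (a) that $m\ge2$ and
\begin{equation}\label{E:half}
2m>\dim W.
\end{equation}
It suffices to prove that $\mathcal F\cap SO(W')$ has Haar measure zero.

Let $Q$ be the orthogonal projection of $W$ onto $W'$. For subspaces $E,F\subset W$ put
\[K(E,F)=\{(Qy,Qy'):\ y\in E,\ y'\in F,\ y-y'\in W'\}\subset W'\oplus W'.\]
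In this step, orthogonal complements are taken in $W$. Let $R\in\mathcal F\cap SO(W')$, and replace the corresponding $u,v$ by their projections onto $W$. This does not change their inner products with $\cB'\cup R\cB'\subset W$. So there are $E,F$, each spanned by a subset of $\cB'$, with
\[u\in E,\qquad v\in E^\perp,\qquad R^{-1}u\in F,\qquad R^{-1}v\in F^\perp.\]
Since $Qu\ne0\ne Qv$, the space $\{(Rp,p):p\in W'\}$ meets both $K=K(E,F)$ and $K'=K(E^\perp,F^\perp)$ nontrivially.

There are finitely many pairs $(E,F)$, so fix one. Call a subspace of $W'\oplus W'$ \emph{thin} if its elements $(p,p')$ with $\|p\|=\|p'\|=1$ form a set of dimension at most $m-2$. For each such element the rotations with $Rp'=p$ form a submanifold of codimension $m-1$. Hence the rotations $R$ for which $\{(Rp,p)\}$ meets a given thin subspace nontrivially form a semialgebraic set of positive codimension, which is a null set. It remains to see that $K$ or $K'$ is thin.

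If $y\in E$, $y'\in F$, $w\in E^\perp$, $w'\in F^\perp$ and $y-y',w-w'\in W'$, then
\[\ip{Qy}{Qw}=-\ip{(I-Q)y}{(I-Q)w}=\ip{Qy'}{Qw'}.\]
So $K$ and $K'$ are orthogonal for the nondegenerate quadratic form $\|p\|^2-\|p'\|^2$, and $\dim K+\dim K'\le2m$. A subspace of dimension less than $m$ is thin. So is a subspace of dimension $m$ on which the form is not identically zero. Thus, if neither $K$ nor $K'$ is thin, both have dimension $m$ and $\|p\|=\|p'\|$ on both. Each is then mapped injectively, and hence onto $W'$, by $(p,p')\mapsto p$. This gives $QE=QE^\perp=W'$, contradicting \eqref{E:half}.

\medskip\noindent\textbf{Step 2.} Fix $k$, a class $\mathcal C$ and a rational $\epsilon>0$. Consider the set of $R\in O(N)$ for which some $u$ in the closed unit ball is orthogonal to $\mathcal C\cup R\mathcal C$ and has $|\ip{u}{z_k}|\ge\epsilon$. This set is also closed. Let $M\subset N_0$ be finite dimensional with $z_k\in M$. By (a) there is a subspace $V\subset N_0\cap\spn\mathcal C$ with $\dim V=\dim M$. Almost every $R\in SO(M+V)$ satisfies $V+RV=M+V$, and then $z_k\in\spn(\mathcal C\cup R\mathcal C)$. So the set is nowhere dense.

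\medskip
By the Baire category theorem some $R\in O(N)$ avoids all the sets of both steps. Let $(u,v)\in\Omega(\cB\cup R\cB)$. By Step 1 one of the two vectors, say $v$, lies in $N^\perp$. By (a), (b) and \eqref{E:fix}, there is a class $\mathcal C$ such that $v$ is orthogonal to no vector of $\mathcal C\cup R\mathcal C$. Then $u$ is orthogonal to all of them, and Step 2 gives $u\in N^\perp$.
\end{proof}

We now build the pair $(\cB,N_0)$. The idea is to turn each vector of $N^\perp$ into a linear functional on an algebra of functions. An ambiguous pair will then consist of functionals supported on single orbits, and these will be forced to be point evaluations. The construction depends on the following data.
\begin{enumerate}
\item[(i)] A parameter space $Z$.
\item[(ii)] A partition of $\NN$ into consecutive intervals $I_1,I_2,\dots$ whose lengths are powers of two, each at least two.
\item[(iii)] Continuous $G$-invariant maps $a_j,b_j:Z\to I_j$ with $a_j(t)\ne b_j(t)$ for all $t$.
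\item[(iv)] Functions $\gamma_1,\gamma_2,\ldots\in C_c(Z)$ with small supports.
\end{enumerate}
Unless we say otherwise, $|I_j|=2$, the maps $a_j,b_j$ are constant, and $\gamma_k=0$. Put
\begin{equation}\label{E:rho}
\rho(t)=2\sum_k\sum_{g\in G}\gamma_k(gt)^2\in[0,\infty].
\end{equation}

Let $\theta_m(s)=\operatorname{dist}(s,2^{-m}\mathbb Z)$ for $s\in\RR$ and $m\in\NN$. Choose a countable set $\cL\subset C_c(Z)$ containing all $\gamma_k$, with the following two properties. First, whenever $C\subset O$ with $C$ compact and $O$ open, some $\psi\in\cL$ with $0\le\psi\le1$ is supported in $O$ and equals $1$ near $C$. Second, $\cL$ is closed under sums, products, rational multiples, and the maps $\phi\mapsto\phi\circ g$ ($g\in G$) and $\phi\mapsto\theta_m\circ\phi$. Countably many functions give the first property, since $Z$ is locally compact and second countable, and we then close up under the countably many operations in the second. Let $\cL_0$ be the set of members of $\cL$ with small support.

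If some open sets cover the support of $\phi\in\cL$, then $\phi$ is a finite sum of members of $\cL$, each supported in one of those sets. To see this, write
\begin{equation}\label{E:partition}
\phi=\sum_i\phi\,\psi_i\prod_{l<i}(1-\psi_l),
\end{equation}
where each $\psi_i\in\cL$ is supported in one of the sets, and at each point of $\supp\phi$ some $\psi_i$ equals $1$. In particular, each member of $\cL$ is a finite sum of members of $\cL_0$.

Define a sequence $\phi_j\in\cL_0$ as follows. Put $\phi_{2k-1}=\gamma_k$. Divide the even integers into infinite sets $C_\phi$ and $D_\phi$, two for each $\phi\in\cL_0$, and put
\[\phi_j=c_j\phi\quad(j\in C_\phi),\qquad\qquad\phi_j=|I_j|\,\theta_{m_j}\circ\phi\quad(j\in D_\phi).\]
Here the rationals $c_j>0$ and the integers $m_j\ge j$ are chosen so that $\|\phi_j\|_\infty\le2^{-j}$ for even $j$. Next let
\[T\phi=\sum_{g\in G_0}\chi(g)\,\phi\circ g,\qquad p_j=T\phi_j,\qquad q_j=T(\phi_j\circ\pi),\]
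and for $t\in Z$ define a real sequence, not necessarily square summable, by
\begin{equation}\label{E:U}
U(t)=\sum_j\Big[(p_j+q_j)(t)\,e_{a_j(t)}+(p_j-q_j)(t)\,e_{b_j(t)}\Big].
\end{equation}
For finitely supported $x$ put $\widehat x(t)=\sum_ix(i)U(t)(i)$. Let $N_0$ be the space of finitely supported $x$ with $\widehat x\equiv0$, and let $N=\overline{N_0}$.

On each $I_j$ take the Walsh basis. This is an orthonormal basis of $\spn\{e_i\}_{i\in I_j}$ whose vectors have entries $\pm|I_j|^{-1/2}$ on $I_j$, and it contains $h_j=|I_j|^{-1/2}\sum_{i\in I_j}e_i$. Let $\cB$ be the union of these bases.

\begin{lemma}\label{L:basic}
The following hold.
\begin{enumerate}
\item The coordinates of $U$ are continuous, $U(gt)=\chi(g)U(t)$ for $g\in G_0$, and $|U(\pi t)|=|U(t)|$.
\item $\|U\|^2=\rho+\rho_0$, where $\rho_0$ is bounded and continuous.
\item $\widehat h(t)\widehat h(\pi t)=0$ for all $h\in\cB$ and $t\in Z$, and $\widehat{h_j}=2|I_j|^{-1/2}T\phi_j$.
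\item For each $\phi\in\cL$ there is a finitely supported $x$ with $\widehat x=T\phi$. For each $i$ there is $\phi\in\cL$ with $\widehat{e_i}=T\phi$.
\item $U(t)\ne0$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most one of the eight numbers $\phi_j(gt)$, $g\in G$, is nonzero. Hence
\[|p_j\pm q_j|(t)=\sum_{g\in G}|\phi_j(gt)|,\qquad p_j(t)p_j(\pi t)=q_j(t)q_j(\pi t)=0.\]
Also $T\phi(gt)=\chi(g)T\phi(t)$ for $g\in G_0$. This gives (1), and shows that $\|U(t)\|^2=2\sum_j\sum_{g}\phi_j(gt)^2$. The odd $j$ contribute $\rho$, and the series over even $j$ converges uniformly. This is (2).

Let $h\in\cB$ be supported in $I_j$. Then $\widehat h(t)$ is $\pm2|I_j|^{-1/2}p_j(t)$ if the entries of $h$ at $a_j(t)$ and $b_j(t)$ agree, and it is $\pm2|I_j|^{-1/2}q_j(t)$ otherwise. The same case occurs at $t$ and at $\pi t$, and (3) follows.

For $\phi\in\cL_0$, the first part of (4) follows from (3) with $j\in C_\phi$. It extends to $\cL$ by addition. For $i\in I_j$ we have $\widehat{e_i}=T\phi$ with
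\[\phi=1_{\{a_j=i\}}(\phi_j+\phi_j\circ\pi)+1_{\{b_j=i\}}(\phi_j-\phi_j\circ\pi).\]
This is in $\cL$, because on any compact set the indicator of a clopen set agrees with a member of $\cL$. For (5), choose $\phi\in\cL_0$ with $\phi(t)=1$. Then $T\phi(t)=1$, and (4) applies.
\end{proof}

For $w\in N^\perp$ and $\phi\in\cL$ define
\[\Lambda_w(\phi)=\ip{w}{x},\qquad\text{where }\widehat x=T\phi.\]
This does not depend on the choice of $x$. The map $\Lambda_w$ is $\mathbb Q$-linear, and $\Lambda_w(\phi\circ g)=\chi(g)\Lambda_w(\phi)$ for $g\in G_0$. By Lemma \ref{L:basic}(4), $\Lambda_w=0$ only if $w=0$. By Lemma \ref{L:basic}(3),
\begin{equation}\label{E:coef}
\ip{w}{h_j}=2|I_j|^{-1/2}\Lambda_w(\phi_j).
\end{equation}
Let $S_w$ be the set of $t\in Z$ such that every neighborhood of $t$ contains the support of some $\phi\in\cL$ with $\Lambda_w(\phi)\ne0$. It is $G_0$-invariant. By \eqref{E:partition}, $\Lambda_w(\phi)=0$ whenever $\supp\phi$ misses $S_w$. In particular, $S_w\ne\emptyset$ if $w\ne0$.

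\begin{lemma}\label{L:point}
If $w\in N^\perp$ and $S_w=G_0t$, then $w$ is a multiple of $U(t)$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_w$. Let $O$ be a small open neighborhood of $t$. Choose $\psi\in\cL$ supported in $O$ and equal to $1$ near $t$, and put $c=\Lambda(\psi)$. We claim that
\begin{equation}\label{E:dirac}
\Lambda(\phi)=c\,\phi(t)\quad\text{for all $\phi\in\cL$ supported in $O$.}
\end{equation}
Replacing $\phi$ by $\phi+\psi/3$ if necessary, we may assume that $\phi(t)$ is not a dyadic rational. Let $r_m$ be the point of $2^{-m}\mathbb Z$ nearest to $\phi(t)$. For one choice of sign we have $\theta_m\circ\phi=\pm(\phi-r_m\psi)$ near $t$. The difference of the two sides is supported in $O\setminus\{t\}$, which misses $S_w$. Therefore
\[|\Lambda(\phi)-r_mc|=|\Lambda(\theta_m\circ\phi)|.\]
Take $m=m_j$ with $j\in D_\phi$. By \eqref{E:coef} the right side is at most $|\ip{w}{h_j}|$, which tends to zero as $j\to\infty$. Since $r_{m_j}\to\phi(t)$, we get \eqref{E:dirac}.

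Now let $\phi\in\cL$ be arbitrary. Near $G_0t$ it agrees with
\[\sum_{g\in G_0}\phi\cdot(\psi\circ g)=\sum_{g\in G_0}\big((\phi\circ g)\psi\big)\circ g.\]
So $\Lambda(\phi)=c\sum_{g\in G_0}\chi(g)\phi(gt)=c\,T\phi(t)$. Taking $T\phi=\widehat{e_i}$ gives $w(i)=cU(t)(i)$.
\end{proof}

\begin{theorem}\label{T:construct}
Given the data \textup{(i)--(iv)}, there is a union $X$ of two orthonormal bases for $\ell^2$ which does weak phase retrieval, and for which
\[\Theta(t)=\frac{(U(t),U(\pi t))}{\|U(t)\|}\]
defines an equivariant homeomorphism $(t,\rho(t))\mapsto\Theta(t)$ of $\Gamma(\rho)$ onto $\Omega(X)$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{L:two} with the classes $\{h_j\}_{j\in C_\phi}$, $\phi\in\cL_0$. Condition (a) holds by Lemma \ref{L:basic}(3). If $w\in N^\perp$ is orthogonal to all the classes, then $\Lambda_w=0$ by \eqref{E:coef}, so (b) holds. We obtain $X=\cB\cup R\cB$ with
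\[\Omega(X)=\Omega(\cB)\cap(N^\perp\times N^\perp).\]
By Lemma \ref{L:basic}, $\Theta(t)$ is defined and belongs to this set whenever $\rho(t)<\infty$, and $\Theta$ is equivariant.

To see that $\Theta$ is onto, let $(u,v)\in\Omega(X)$. By \eqref{E:coef},
\begin{equation}\label{E:product}
\Lambda_u(\phi)\Lambda_v(\phi)=0\quad\text{for all }\phi\in\cL_0.
\end{equation}
Let $t\in S_u$ and $s\in S_v$. We claim that $s\in G_0\pi t$. If not, then either $s$ and $t$ lie in different $G$-orbits, or $s\in G_0t$ and we may replace $s$ by $t$. In both cases a small open set $O$ contains $s$ and $t$. Choose $\phi,\phi'\in\cL$ supported in $O$ with $\Lambda_u(\phi)\ne0$ and $\Lambda_v(\phi')\ne0$. By \eqref{E:product}, $\Lambda_v(\phi)=\Lambda_u(\phi')=0$. But then $\phi+\phi'\in\cL_0$ violates \eqref{E:product}. This proves the claim.

It follows that $S_u=G_0t$ and $S_v=G_0\pi t$. By Lemma \ref{L:point}, $u$ and $v$ are nonzero multiples of $U(t)$ and $U(\pi t)$. Hence $\rho(t)<\infty$, and $(u,v)=\Theta(gt)$ for some $g\in G_0$. In particular $|u|=|v|$, so $X$ does weak phase retrieval by Proposition \ref{P:CA}.

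If $t_k\to t$ and $\rho(t_k)\to\rho(t)<\infty$, then $U(t_k)\to U(t)$ coordinatewise and the norms converge. The same holds at $\pi t_k$, so $\Theta(t_k)\to\Theta(t)$.

Conversely, suppose $\Theta(t_k)\to\Theta(t)$. Let $O$ be a small open neighborhood of $t$, and let $0\le\phi\in\cL$ be supported in $O$ with $\phi(t)=1$. By Lemma \ref{L:basic}(4),
\begin{equation}\label{E:conv}
T\phi(t_k)/\|U(t_k)\|\to1/\|U(t)\|.
\end{equation}
So for large $k$ we have $T\phi(t_k)>0$, which forces $t_k\in O\cup\beta O$. The same argument at $\pi t$ gives $\pi t_k\in\pi O\cup\beta\pi O$, that is, $t_k\in O\cup\alpha O$. Hence $t_k\in O$, and so $t_k\to t$. Now \eqref{E:conv} gives $\|U(t_k)\|\to\|U(t)\|$, and so $\rho(t_k)\to\rho(t)$. This proves that our map is injective and has a continuous inverse.
\end{proof}

\section{Weak Phase Retrieval Need Not Be Finitely Completable}

\begin{theorem}\label{T:infinite}
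Let $\omega:\NN\to[0,\infty)$ tend to infinity. There is a union $X=\{x_i\}$ of two orthonormal bases for $\ell^2$ which does weak phase retrieval and has the following property. Let $J\subset\NN$ satisfy $|J\cap[n]|\ge\omega(n)$ for all large $n$, let $r\in\NN$, and let $\Phi:\ell^2\to\RR^r$ be continuous. Then there are unit vectors $x,y$ with disjoint supports contained in $J$ such that
\[\Phi(x)=\Phi(y)\qquad\text{and}\qquad|\ip{x}{x_i}|=|\ip{y}{x_i}|\ \text{ for all }i.\]
\end{theorem}

\begin{proof}
For $d\ge0$ let $Z_d$ be the quotient of $G\times S^d$ by $(g,s)\sim(g\beta,-s)$, with $G$ acting by left multiplication. This is a compact parameter space made of four copies of $S^d$. We identify $S^d$ with the copy $\{[1,s]\}$, on which $\beta$ acts as $s\mapsto-s$.

Choose $0=n_0<n_1<\cdots$ so that $n_j-n_{j-1}\ge2$ is a power of two and $\omega(n_j)\ge n_{j-1}+2$. Let $I_j=[n_j]\setminus[n_{j-1}]$. Let $\Pi$ be the compact space of all sequences $\sigma=(\sigma_j)$ in which $\sigma_j$ is an ordered pair of distinct elements of $I_j$. Put
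\[Z=\Big(\bigsqcup_{d\ge0}Z_d\Big)\times\Pi,\]
with $G$ acting on the first factor, and let $(a_j,b_j)$ take the value $\sigma_j$ at the point $(s,\sigma)$. Take all $\gamma_k=0$, so that $\rho=0$, and let $X$ be given by Theorem \ref{T:construct}.

Let $J$, $r$ and $\Phi$ be given. There is $j_0$ such that $|J\cap I_j|\ge2$ for $j>j_0$. Fix $\sigma\in\Pi$ with $\sigma_j\in J\times J$ for $j>j_0$. The functions $\phi_1,\dots,\phi_{j_0}$ have compact support, so they vanish on $Z_d\times\Pi$ for some $d\ge r$. By \eqref{E:U}, $U(t)$ is then supported in $J$ for all $t\in Z_d\times\{\sigma\}$.

For $s\in S^d$ write $\Theta(s,\sigma)=(u_s,v_s)$, and put $w_s=(u_s+v_s)/\sqrt2$. By equivariance, $w_{-s}=(u_s-v_s)/\sqrt2$. So $w_s$ and $w_{-s}$ have disjoint supports contained in $J$, and they satisfy \eqref{E:same}. They are unit vectors, since $\ip{u_s}{v_s}=\sum_{h\in\cB}\ip{u_s}{h}\ip{v_s}{h}=0$. The map $s\mapsto\Phi(w_s)$ is continuous, and the Borsuk--Ulam theorem gives an $s$ with $\Phi(w_s)=\Phi(w_{-s})$.
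\end{proof}

\begin{remark}
Take $\omega(n)=\log n$ and $J=\NN$. The coordinates of $\Phi$ may be magnitudes $|\ip{x}{f}|$, norms of projections of any rank, or even signed linear measurements. No finite list of these completes $X$ to phase retrieval. For a general $J$ as in the theorem, $x$ and $y$ also agree at every coordinate outside $J$.

In finite dimensions, the hyperplane condition of Remark \ref{R:hyper} is known to be necessary for a family to be one measurement short of phase retrieval \cite{CCJW}. Our frame satisfies it and is infinitely many measurements short.
\end{remark}

\begin{theorem}\label{T:exact}
For each integer $d\ge0$ there is a union $X$ of two orthonormal bases for $\ell^2$ such that:
\begin{enumerate}
\item $X$ does weak phase retrieval;
\item for every continuous $\Phi:\ell^2\to\RR^d$ there are $x\ne\pm y$ satisfying \eqref{E:same} and $\Phi(x)=\Phi(y)$;
\item $X\cup\{f_0,\dots,f_d\}$ does phase retrieval for some vectors $f_0,\dots,f_d$.
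\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{T:construct} to $Z=Z_d$. Then (1) holds, and (2) follows from the Borsuk--Ulam theorem as above.

For $0\le i\le d$ let $C_i=\{s\in S^d:s_i\ge(d+1)^{-1/2}\}$. Choose $\psi_i\in\cL$ equal to $1$ on $C_i$ and supported in the small open set $\{s\in S^d:s_i>0\}$. By Lemma \ref{L:basic}(4) there is $f_i$ with $\widehat{f_i}=T(\psi_i+\psi_i\circ\pi)$. Then $|\widehat{f_i}(t)|=\sum_{g\in G}|\psi_i(gt)|$, which equals $1$ on $GC_i$. The sets $GC_i$ cover $Z_d$. So for each $t$ there is an $i$ with $\widehat{f_i}(t)\widehat{f_i}(\pi t)\ne0$, and the enlarged frame has empty ambiguity space.
\end{proof}

Some growth condition on $J$ is needed in Theorem \ref{T:infinite}. If $J$ may have very long gaps, then one vector is enough, as in $\RR^n$.

\begin{theorem}\label{T:gaps}
Let $X$ be a frame doing weak phase retrieval in $\ell^2$, and let $\omega(n)\to\infty$. There are a vector $f$ and a set $J\subset\NN$, with $|[n]\setminus J|\le\omega(n)$ for infinitely many $n$, such that $X\cup\{e_j\}_{j\notin J}\cup\{f\}$ does phase retrieval.
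\end{theorem}

\begin{proof}
The set
\begin{equation}\label{E:P}
\mathcal P=\{(u,v):\ \|u\|\le1,\ |u|=|v|,\ \ip{u}{x_i}\ip{v}{x_i}=0\text{ for all }i\}
\end{equation}
is weakly compact and contains $\Omega(X)$. Let $\mathcal U$ be its projection onto the first factor. By Corollary \ref{C:finite}, each $\mathcal U\cap\RR^n$ lies in finitely many lines.

Start with $m_0=0$, $f_0=0$ and $\delta_0=1$. At step $k$ choose $n_k>m_{k-1}$ with $\omega(n_k)\ge m_{k-1}$. Then choose $f_k$, with $\|f_k-f_{k-1}\|\le\delta_{k-1}/4$, which is orthogonal to no nonzero vector of $\mathcal U\cap\RR^{n_k}$. There are $m_k>n_k$ and $0<\delta_k\le\delta_{k-1}/2$ such that
\[|\ip{u}{f_k}|\ge\delta_k\quad\text{whenever $u\in\mathcal U$, $\|P_{n_k}u\|\ge\tfrac12$ and $u(j)=0$ for $n_k<j\le m_k$.}\]
Otherwise a weak limit would be a nonzero vector of $\mathcal U\cap\RR^{n_k}$ orthogonal to $f_k$.

Let $f=\lim f_k$, so that $\|f-f_k\|\le\delta_k/2$. Let $J$ be the complement in $\NN$ of $\bigcup_k(n_k,m_k]$. Then $|[n_k]\setminus J|\le m_{k-1}\le\omega(n_k)$. Suppose $(u,v)$ is in the ambiguity space of the enlarged frame. Since $|u|=|v|$, both vectors vanish outside $J$, and both lie in $\mathcal U$. For large $k$ this gives $|\ip{u}{f}|,|\ip{v}{f}|\ge\delta_k/2$, a contradiction.
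\end{proof}

The undetermined signals need not lie in finitely many planes, but they are always rare.

\begin{theorem}\label{T:dense}
Let $X$ be a frame doing weak phase retrieval in $\ell^2$. For all $x$ in an open dense subset of $\ell^2$, \eqref{E:same} implies $y=\pm x$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the union of the spaces $\spn\{u,v\}$ over $(u,v)$ in the set $\mathcal P$ of \eqref{E:P}. By \eqref{E:pairs} it suffices to show that $\Sigma$ is closed and nowhere dense.

If $(u,v)\in\mathcal P$ and $\|u\|=1$, then $u+v$ and $u-v$ are disjointly supported, their frame coefficients have equal magnitudes, and $\|u+v\|^2+\|u-v\|^2=4$. So both have norm at least a constant $c>0$ depending only on the frame bounds. Hence each nonzero $x\in\Sigma$ can be written as
\begin{equation}\label{E:rep}
x=\lambda(u+v)+\mu(u-v),\qquad(u,v)\in\Omega(X),\quad|\lambda|,|\mu|\le\|x\|/c.
\end{equation}
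Since $\mathcal P$ is weakly compact, $\Sigma$ is closed.

By Corollary \ref{C:finite}, the nonzero finitely supported pairs in $\mathcal P$ span only countably many planes. Let $n\ge3$, and let $x\in\RR^n$ lie outside these planes and have $x(j)\ne0$ for all $j\in[n]$. Such vectors are dense in $\ell^2$. It is enough to show that $x^\epsilon=x+\sum_{j>n}\epsilon^je_j$ is not in $\Sigma$ for small $\epsilon>0$.

Suppose $x^\epsilon$ has a representation \eqref{E:rep} along a sequence $\epsilon\to0$. Pass to a subsequence on which $\lambda,\mu$ converge and $u,v$ converge weakly. As $x^\epsilon$ has no zero coordinate, each of $u+v$ and $u-v$ is a multiple of the restriction of $x^\epsilon$ to some set. If that set meets $[n]$, the vector is within $O(\epsilon)$ of $\RR^n$. If not, it is within $O(\epsilon)$ of a multiple of a single $e_j$. In either case the weak limit is finitely supported. So $x$ lies in one of the excluded planes, a contradiction.
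\end{proof}

\section{Classifying the Ambiguity Spaces}

In $\RR^n$, weak phase retrieval forces the ambiguity space to be finite. In $\ell^2$ it places no restriction on the topology of this space.

\begin{theorem}\label{T:class}
Let $\Omega$ be a topological space with an action of $G$. The following are equivalent, where $\cong$ denotes equivariant homeomorphism.
\begin{enumerate}
\item $\Omega\cong\Omega(X)$ for some frame $X$ for $\ell^2$.
\item $\Omega\cong\Gamma(\rho)$ for some $G$-invariant lower semicontinuous function $\rho:Z\to[0,\infty]$ on a parameter space $Z$.
\item $\Omega\cong\Omega(X)$ for some union $X$ of two orthonormal bases for $\ell^2$ which does weak phase retrieval.
\end{enumerate}
\end{theorem}

\begin{proof}
$(3)\Rightarrow(1)$: A union of two orthonormal bases is a frame.

\medskip
$(2)\Rightarrow(3)$: By Theorem \ref{T:standard}, $\rho=\sum_m\rho_m$ with $\rho_m\ge0$ continuous. Let $\{\psi_i\}$ be a countable partition of unity on $Z$ with small compact supports, and let $\{\gamma_k\}$ list the functions $(\rho_m\psi_i/16)^{1/2}$. Then $\sum_k\gamma_k^2=\rho/16$. Since $\rho$ is invariant, \eqref{E:rho} holds, and Theorem \ref{T:construct} applies.

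\medskip
$(1)\Rightarrow(2)$: Let
\[Z=\{(p,q)\in[-1,1]^{\NN}\times[-1,1]^{\NN}:\ p\ne0,\ q\ne0,\ p\ne\pm q\},\]
with the product topology and the action of $G$ on pairs. It is open in a compact metrizable space and the action is free, so it is a parameter space. Let $D$ be the compact injective operator with $De_j=2^{-j}e_j$. Define a continuous equivariant injection $\iota:\Omega(X)\to Z$ and an invariant function $\rho$ by
\[\iota(u,v)=\Big(\frac{Du}{\|Du\|},\frac{Dv}{\|Dv\|}\Big),\qquad\rho(\iota(u,v))=\frac1{\|Du\|}+\frac1{\|Dv\|},\]
with $\rho=\infty$ off the range of $\iota$. Then $(\iota,\rho\circ\iota)$ is a continuous equivariant bijection of $\Omega(X)$ onto $\Gamma(\rho)$.

Suppose $\iota(u_k,v_k)\to t\in Z$ and $\rho(\iota(u_k,v_k))\to L<\infty$. Take any subsequence along which $u_k\to u'$ and $v_k\to v'$ weakly. Along it $Du_k\to Du'$ and $Dv_k\to Dv'$ in norm, and the limits are nonzero since $L<\infty$. Thus $(u,v)=(u'/\|u'\|,v'/\|v'\|)$ belongs to $\Omega(X)$, we have $t=\iota(u,v)$, and
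\[\rho(t)=\frac{\|u'\|}{\|Du'\|}+\frac{\|v'\|}{\|Dv'\|}\le\frac1{\|Du'\|}+\frac1{\|Dv'\|}=L.\]
So $\rho$ is lower semicontinuous. If $\rho(t)=L$, then $\|u'\|=\|v'\|=1$, and the subsequence converges in norm to $\iota^{-1}(t)$. Hence the inverse of our bijection is continuous.
\end{proof}

\begin{example}
The ambiguity space of the canonical basis consists of all pairs of disjointly supported unit vectors. By the theorem it is equivariantly homeomorphic to the ambiguity space of a frame doing weak phase retrieval.

Taking $\rho=0$ shows that every parameter space occurs. In particular, take $Z=G\times Y$ with $Y$ any nonempty compact metric space, such as the Hilbert cube. We get a weak phase retrievable frame with $\Omega(X)/G$ homeomorphic to $Y$.
\end{example}

Finally, we can also prescribe where the ambiguity space lies. For compact sets, and up to a small perturbation, the inclusion $\Omega(X)\subset\mathcal D$ of Proposition \ref{P:CA} is the only constraint besides invariance.

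\begin{theorem}\label{T:approx}
Let $Z\subset\mathcal D\subset\ell^2\times\ell^2$ be nonempty, norm compact and $G$-invariant, and let $\epsilon>0$. There are a frame $X'$ doing weak phase retrieval in $\ell^2$ and an equivariant homeomorphism of $Z$ onto $\Omega(X')$ which moves each point by less than $\epsilon$.
\end{theorem}

\begin{proof}
Let $\delta>0$. Choose a power of two $n\ge2$ with $\|u-P_nu\|<\delta$ for all $(u,v)\in Z$. For $i\in[n]$ the function $\xi_i(u,v)=u(i)$ on $Z$ satisfies $T\xi_i=4\xi_i$. Write each $\xi_i$ as a finite sum of continuous functions with small supports. Take $I_1=[n]$ and $\gamma_1=0$, and let the remaining $\gamma_k$ be these summands followed by zeros. Let $X$ be given by Theorem \ref{T:construct}. Here $\rho$ is finite and continuous, so $U$ is bounded and $\Theta$ is a homeomorphism of $Z$ onto $\Omega(X)$. Also $P_nU(t)=0$ for all $t$.

Each $\xi_i$ lies in $\cL$. By Lemma \ref{L:basic}(4) there are $y_i$ with $\widehat{y_i}=\xi_i$, and we may take $P_ny_i=0$. The operator
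\[Sw=\delta w+\sum_{i=1}^n\ip{w}{y_i}e_i\]
is invertible, since $(S-\delta I)^2=0$. More generally, so is $S_\eta=S+(\eta-\delta)I$ for every $\eta>0$. Choose $\eta$ with $\eta\sup_t\|U(t)\|<\delta$. Then for $t=(u,v)\in Z$,
\[S_\eta U(t)=P_nu+\eta U(t),\qquad S_\eta U(\pi t)=P_nv+\eta U(\pi t).\]
These two vectors have the same modulus, and they are within $2\delta$ of $u$ and $v$. The pairs obtained by normalizing them make up the ambiguity space of the frame $X'=(S_\eta^*)^{-1}X$, and $S_\eta$ induces an equivariant homeomorphism of $\Omega(X)$ onto $\Omega(X')$. By Proposition \ref{P:CA}, $X'$ does weak phase retrieval. Taking $\delta$ small completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACRHD} F. Akrami, P. G. Casazza, A. Rahimi, M. A. Hasankhani Fard and B. Daraby, \emph{A note on (weak) phase and norm retrievable real Hilbert space frames and projections}, arXiv:2110.06868.

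\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BCCHT} S. Botelho-Andrade, P. G. Casazza, D. Cheng, J. Haas and T. T. Tran, \emph{Phase retrieval in $\ell_2(\RR)$}, arXiv:1804.01139.

\bibitem{BCGJT} S. Botelho-Andrade, P. G. Casazza, D. Ghoreishi, S. Jose and J. C. Tremain, \emph{Weak phase retrieval and phaseless reconstruction}, arXiv:1612.08018.

\bibitem{BCNT} S. Botelho-Andrade, P. G. Casazza, H. V. Nguyen and J. C. Tremain, \emph{Phase retrieval versus phaseless reconstruction}, J. Math. Anal. Appl. 436 (2016), 131--137.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B 3 (2016), 63--76.

\bibitem{CCJW} J. Cahill, P. G. Casazza, J. Jasper and L. M. Woodland, \emph{Phase retrieval}, arXiv:1508.06687.

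\bibitem{CA} P. G. Casazza and F. Akrami, \emph{Classifying weak phase retrieval}, arXiv:2301.03520.

\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math. 63 (1989), 469--478.

\bibitem{DvM} J. J. Dijkstra and J. van Mill, \emph{Erd\H{o}s space and homeomorphism groups of manifolds}, Mem. Amer. Math. Soc. 208 (2010), no. 979.

\bibitem{DS} R. J. Duffin and A. C. Schaeffer, \emph{A class of nonharmonic Fourier series}, Trans. Amer. Math. Soc. 72 (1952), 341--366.

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Ma} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{Sh} D. R. Sherbert, \emph{The structure of ideals and point derivations in Banach algebras of Lipschitz functions}, Trans. Amer. Math. Soc. 111 (1964), 240--272.

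\end{thebibliography}

\end{document}
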